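# Pointedness Indices and the Order of Quasi-Reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many numerical coefficients are needed to recognize whether a closed convex cone in an infinite dimensional real Banach space $X$ is pointed. A coefficient is a nonnegative function of the first Baire class for the truncated Pompeiu-Hausdorff metric, and one is told only which coefficients vanish. If $X$ is separable and $k=\dim X^{**}/X$ is finite, exactly $2k+1$ coefficients are needed. In all other cases the pointed cones do not form a Borel set. Consequently, for separable quasi-reflexive $X$, the homeomorphism type of the space of pointed cones determines $k$. The dual property, almost reproducibility, needs one coefficient in separable spaces. In density $\aleph_1$ it is never Borel under Martin's Maximum, while under $\diamondsuit$ there is a space in which one coefficient suffices.

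*Mathematics Subject Classifications:* 46B10, 46B40, 54B20, 54H05.

*Key Words:* Convex cones, pointedness index, quasi-reflexive spaces, difference hierarchy.

## 1 Introduction

Iusem and Seeger [5] measure four properties of a convex cone in a normed space: normality, sharpness, modulability and solidity. Each receives a number that is positive exactly when the property holds. Their Table 1 lists six properties, however, and beside the remaining two, pointedness and almost reproducibility, there is a dash. In finite dimensions these two have nonexpansive indices as well [4]. We ask what can replace the dashes in infinite dimensions.

Throughout, $X$ is an infinite dimensional real Banach space with closed unit ball $B_X$ and unit sphere $S_X$. As in [5], $\Xi(X)$ is the set of closed convex cones other than $\{0\}$ and $X$, with the metric

$$\varrho(K_1,K_2)=\operatorname{haus}(K_1\cap B_X,K_2\cap B_X),$$

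where $\operatorname{haus}$ is the Pompeiu-Hausdorff distance. The pointed cones and the almost reproducing cones form the sets

$$\mathrm{Ptd}(X)=\{K\in\Xi(X):K\cap-K=\{0\}\},\qquad \mathrm{Arp}(X)=\{K\in\Xi(X):\operatorname{cl}(K-K)=X\}.$$

We write $K^+\subset X^*$ for the dual cone, $\mathbb N=\{0,1,\dots\}$, and

$$k(X)=\dim X^{**}/X\in\mathbb N\cup\{\infty\}.$$

When $k(X)$ is finite, $X$ is called *quasi-reflexive of order* $k(X)$.

No continuous function is positive exactly on $\mathrm{Ptd}(X)$. We therefore relax the requirements in two ways. We admit pointwise limits of sequences of continuous functions, and we allow several such coefficients, with an arbitrary rule based on which of them vanish. Table 1 gives the least number needed.

| Space $X$ | pointedness | almost reproducibility |
|---|---|---|
| separable, $k(X)<\infty$ | $2k(X)+1$ | $1$ |
| separable, $k(X)=\infty$ | not Borel | $1$ |
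| nonseparable | not Borel | in density $\aleph_1$, depends on set theory |

Table 1. Number of coefficients needed to decide each property

The middle column is Theorem 1. It has a consequence that does not mention coefficients: for separable quasi-reflexive $X$, the topological space $\mathrm{Ptd}(X)$ determines $k(X)$ (Theorem 2). The same count holds for injective operators on separable spaces (Theorem 3). Section 5 treats the last column.

The closest earlier work concerns total subspaces and point spectra. Davis and Lindenstrauss [2] proved that $X^*$ has a total nonnorming subspace whenever $k(X)=\infty$. For such $X$, if separable, Ostrovskii found total subspaces whose weak$^*$ sequential closures take arbitrarily many countable steps to stabilize [13, Theorem 2.3]. The point spectrum of an operator on a separable reflexive space is $F_\sigma$ (Nikol'skaya [10]), whereas on suitable separable spaces it can be non-Borel (Kaufman [8]). These results anticipate the extreme cases $k(X)=0$ and $k(X)=\infty$. I know of no earlier result in which the descriptive complexity of pointedness or injectivity separates the finite orders from one another.

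## 2 Counting Coefficients

**Definition 1.** *A coefficient on a metric space $M$ is a function $\iota:M\to[0,\infty)$ that is the pointwise limit of a sequence of continuous functions. The coefficients $\iota_1,\dots,\iota_m$ decide $P\subset M$ if membership of $z$ in $P$ depends only on $\{l:\iota_l(z)>0\}$. The least such $m$ is denoted by $N(P)$, with $N(P)=\infty$ if there is none.*

Nonnegative semicontinuous functions are coefficients. A threshold test $\iota>c$ or $\iota<c$ is a positivity test for another coefficient, so $N(P)$ also counts threshold tests.

The sets of the form $\{\iota>0\}$ are exactly the $F_\sigma$ sets. Indeed, if $\iota$ is the limit of continuous functions $\iota_n$, then

$$\{\iota>0\}=\bigcup_{r\ge1}\bigcap_{n\ge r}\{\iota_n\ge1/r\}.$$

Conversely, a union of closed sets $F_n$ is the positivity set of the upper semicontinuous function $\sum_n2^{-n}1_{F_n}$. We shall therefore also speak of $F_\sigma$ sets deciding $P$.

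If $N(P)$ is finite, then $P$ is Borel. Moreover, $N(\theta^{-1}(P))\le N(P)$ for every continuous map $\theta$ from a metric space into $M$.

The number $N(P)$ locates $P$, up to complementation, in Hausdorff's difference hierarchy over the $F_\sigma$ sets [9, Section 22.E]. The next lemma is a form of the classical fact that this hierarchy is proper. Let $\Omega=\{0,1\}^{\mathbb N}$, and let $\mathrm{Fin}\subset\Omega$ be the countable dense set of sequences with finitely many ones.

**Lemma 1.** *For $0\le r\le m$ put $Z_r=\mathrm{Fin}^r\times(\Omega\setminus\mathrm{Fin})^{m-r}$. Suppose that $P\subset\Omega^m$ contains $Z_r$ for even $r$ and misses $Z_r$ for odd $r$. Then $N(P)\ge m$.*

*Proof.* Let $A_1,\dots,A_p$ decide $P$, where $A_l=\bigcup_nF_{l,n}$ with $F_{l,n}$ closed. An *$r$-box* is a set

$$\{\alpha_1\}\times\dots\times\{\alpha_r\}\times C_{r+1}\times\dots\times C_m$$

with $\alpha_i\in\mathrm{Fin}$ and $C_i\subset\Omega$ nonempty and clopen. Start from the $0$-box $R_0=\Omega^m$.

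Suppose that an $r$-box $R_r$ is given. The set $Z_r\cap R_r$ is comeagre in $R_r$, and the relative boundaries of the sets $F_{l,n}\cap R_r$ are nowhere dense. Choose $z_r\in Z_r\cap R_r$ outside all these boundaries, and put $I_r=\{l:z_r\in A_l\}$. Some relative neighborhood of $z_r$ lies in every $A_l$ with $l\in I_r$. If $r<m$, choose an $(r+1)$-box $R_{r+1}$ inside this neighborhood.

We obtain $I_0\subset I_1\subset\dots\subset I_m$. Each inclusion is strict, because exactly one of $z_r,z_{r+1}$ belongs to $P$. Hence $p\ge m$. □

## 3 Pointedness

### 3.1 From Lines in a Cone to the Bidual

For $K\in\Xi(X)$ define

$$L(K)=\{\xi\in X^{**}:\xi(f)=0\text{ for all }f\in K^+\}.$$

The bipolar theorem gives $L(K)\cap X=K\cap-K$. Working with $L(K)$ lets us use weak$^*$ compactness.

**Lemma 2.** *If $C\subset(X^{**})^j$ is weak$^*$ compact, then $\{K\in\Xi(X):L(K)^j\cap C\ne\emptyset\}$ is closed.*

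*Proof.* We first show that

$$|\xi(f)|\le\varrho(K,Q)\,\|\xi\|\,\|f\|\qquad\text{for }\xi\in L(Q),\ f\in K^+. \tag{1}$$

Put $r=\varrho(K,Q)\|f\|$, so that $f(u)\ge-r\|u\|$ on $Q$. The function

$$s(x)=\inf_{u\in Q}\{r\|x+u\|+f(u)\}$$

is sublinear. It satisfies $|s(x)|\le r\|x\|$, and $s(-u)\le f(u)$ for $u\in Q$. By the Hahn-Banach theorem there is a linear $g\le s$. Then $\|g\|\le r$ and $f+g\in Q^+$. Hence $\xi(f)=-\xi(g)$, which proves (1).

Now let $K_n\to K$, and choose a tuple in $L(K_n)^j\cap C$ for each $n$. These tuples are bounded and have a weak$^*$ cluster point in $C$. By (1), its components annihilate $K^+$. □

**Proposition 1.** *If $X$ is separable and $k=k(X)<\infty$, then $N(\mathrm{Ptd}(X))\le2k+1$.*

*Proof.* Let $q:X^{**}\to X^{**}/X$ be the quotient map, and put

$$a(K)=\dim L(K),\qquad b(K)=\dim q(L(K))\le k.$$

The kernel of $q$ on $L(K)$ is $K\cap-K$. Thus $K$ is pointed if and only if $\min\{a(K),k+1\}=b(K)$. Pointedness is therefore decided by the $2k+1$ sets

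$$\{a\ge j\}\quad(1\le j\le k+1),\qquad\{b\ge j\}\quad(1\le j\le k). \tag{2}$$

Each of them has the form $\{K:L(K)^j\cap U\ne\emptyset\}$. Here $U$ consists of the $j$-tuples that are linearly independent or, respectively, linearly independent modulo $X$. In both cases $U$ is norm open. Since $X^{**}$ is separable, $U$ is a countable union of products of closed balls, and these products are weak$^*$ compact. By Lemma 2, the sets (2) are $F_\sigma$. □

**Example 1.** The James space $\mathcal J$ has order one [6]. A cone $K\in\Xi(\mathcal J)$ is pointed exactly when $L(K)$ is either $\{0\}$ or a line not contained in $\mathcal J$. The three tests (2) ask whether $L(K)$ is nonzero, whether it contains a plane, and whether it leaves $\mathcal J$. Proposition 2 will show that no two coefficients can replace them.

### 3.2 From Linear Equations to Cones

For the lower bounds we need continuous families of cones with prescribed lines. We use a variant of the revolution-like cones of [5, Section 5].

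**Lemma 3.** *Let $Y\ne X$ be a closed subspace and $M$ a metric space. Let $p_t\le\|\cdot\|$, $t\in M$, be seminorms on $X$ that depend continuously on $t$ for uniform convergence on $B_X$. There is a continuous map $t\mapsto K_t\in\Xi(X)$ such that each $K_t$ is solid and*

$$K_t\cap-K_t=Y\cap\ker p_t.$$

*Proof.* Choose a unit vector $e\notin Y$ and $h\in Y^\perp$ with $h(e)=3$. Put

$$K_t=\{x\in X:\operatorname{dist}[x,Y]+p_t(x)\le h(x)\}.$$

This closed convex cone has $e$ in its interior and omits $-e$. The formula for $K_t\cap-K_t$ follows because $h$ vanishes on $Y$.

Let $\varepsilon=\sup_{B_X}|p_s-p_t|$ and $x\in K_t\cap B_X$. Then

$$\operatorname{dist}[x+\varepsilon e,Y]+p_s(x+\varepsilon e)\le h(x)+3\varepsilon=h(x+\varepsilon e).$$

So $(x+\varepsilon e)/(1+\varepsilon)$ belongs to $K_s\cap B_X$ and is within $2\varepsilon$ of $x$. By symmetry, $\varrho(K_s,K_t)\le2\varepsilon$. □

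**Remark 1.** Given norm continuous maps $t\mapsto g_n^t\in X^*$, $n\ge1$, one may take

$$p_t(x)=\sum_{n\ge1}2^{-n}\frac{|g_n^t(x)|}{1+\|g_n^t\|}.$$

Then $K_t$ is pointed exactly when the equations $g_n^t(y)=0$ have no nonzero common solution in $Y$.

The next lemma supplies coordinates in which to write such equations. Systems of this kind go back to Pták [14], Singer [16], and Davis and Johnson [1]. We prove the version needed here.

**Lemma 4.** *Let $J$ be a finite (possibly empty) or countable set with $|J|\le k(X)$, and let $*\notin J$ be a further index. There is a biorthogonal system $(x_{j,i},f_{j,i})$ in $X\times X^*$, indexed by $j\in J\cup\{*\}$ and $i\in\mathbb N$, such that the closed span $Y$ of the vectors $x_{j,i}$ satisfies:*

(a) *$Y\ne X$, and the functionals $f_{j,i}$ separate the points of $Y$.*

(b) *$\|\sum_{i\le n}x_{j,i}\|\le1$ for all $j\in J$ and $n\in\mathbb N$.*

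(c) *$\lim_if_{j,i}(y)=0$ for all $j\in J$ and $y\in Y$.*

*Proof.* A biorthogonal system in $X^{**}/X$ indexed by $J$ provides $\xi_j\in X^{**}$ and $\Phi_j\in X^{***}$ with $\Phi_j|_X=0$ and $\Phi_j(\xi_l)=\delta_{jl}$. Put $\xi_*=0$. Let $c:\{1,2,\dots\}\to J\cup\{*\}$ take every value infinitely often, and put $J_n=J\cap\{c(1),\dots,c(n)\}$.

We construct nonempty finite sets $H_1\subset H_2\subset\dots\subset S_{X^*}$, vectors $u_n\in X$ and functionals $g_n\in X^*$ such that

$$\|u\|\le2\max_{h\in H_n}|h(u)|\quad\text{for }u\in\operatorname{span}\{u_m:m<n\}, \tag{3}$$

$$g_n(u_m)=0\ \ (m<n),\qquad g_n(u_n)=1,\qquad \xi_j(g_n)=\delta_{j,c(n)}\ \ (j\in J_n), \tag{4}$$

$$g(u_n)=\xi_{c(n)}(g)\quad\text{for }g\in H_n\cup\{g_m:m<n\}. \tag{5}$$

We use Helly's lemma: for a normed space $E$, an element $\eta\in E^{**}$ and a finite set $G\subset E^*$, some vector of $E$ of norm at most $\|\eta\|+1$ agrees with $\eta$ on $G$.

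At step $n$, first choose $H_n$, by compactness of a finite dimensional sphere. If $c(n)=j\in J$, apply Helly's lemma to $\Phi_j$ and the set $\{u_m:m<n\}\cup\{\xi_l:l\in J_n\}$ to obtain $g_n$. Then apply it to $\xi_j$ and $H_n\cup\{g_1,\dots,g_n\}$ to obtain $u_n$. This gives (4), (5) and

$$\|g_n\|\le\|\Phi_j\|+1,\qquad\|u_n\|\le\|\xi_j\|+1. \tag{6}$$

If $c(n)=*$, condition (5) defines a subspace of finite codimension. Choose $u_n$ in it, outside $\operatorname{span}\{u_m:m<n\}$. The $\xi_l$, $l\in J$, are independent modulo $X$, so $u_n$ also lies outside the span of $\{u_m:m<n\}\cup\{\xi_l:l\in J_n\}$. Linear algebra gives $g_n$ satisfying (4).

List $c^{-1}(*)$ as $n_0<n_1<\cdots$, and put $x_{*,i}=u_{n_i}$ and $f_{*,i}=g_{n_i}$. By (4) and (5), $g_m(x_{*,i})=\delta_{m,n_i}$. For $j\in J$, list $c^{-1}(j)$ as $n_{-1}<n_0<n_1<\cdots$, and put

$$x_{j,i}=u_{n_i}-u_{n_{i-1}},\qquad f_{j,i}=g_{n_i}.$$

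Again $g_m(x_{j,i})=\delta_{m,n_i}$. Indeed, for $m>n_i$ the functional $g_m$ vanishes on both terms, and for $m\le n_{i-1}$ it takes the value $\xi_j(g_m)$ on both. For $n_{i-1}<m\le n_i$ we have $j\in J_m$, so $g_m(x_{j,i})=\xi_j(g_m)=\delta_{j,c(m)}$. Thus the system is biorthogonal.

By (5), $H_1$ annihilates $Y$, so $Y\ne X$. Also by (5), each $h\in\bigcup_nH_n$ annihilates all but finitely many $x_{j,i}$. On $Y$ it therefore equals the finite sum $\sum h(x_{j,i})f_{j,i}$. By (3) and continuity, these functionals $h$ separate the points of $Y$. This proves (a).

For fixed $j\in J$, the functionals $f_{j,i}$ are bounded by (6) and tend to zero on a dense subspace of $Y$. This proves (c). The sums in (b) telescope, so (6) bounds them by a constant depending only on $j$. Divide the $x_{j,i}$ by this constant and multiply the $f_{j,i}$ by it. □

We write $y_{j,i}=f_{j,i}(y)$ and call $(y_{j,i})_{i\in\mathbb N}$ the $j$-th *column* of $y$.

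### 3.3 Two Coefficients for Each Dimension of $X^{**}/X$

A column indexed by $j\in J$ can be prevented from carrying a solution in two ways. The equations may force it to vanish outright, or they may force it to be eventually constant, in which case (c) applies. This accounts for the factor $2$.

**Proposition 2.** *For every integer $k$ with $0\le k\le k(X)$, one has $N(\mathrm{Ptd}(X))\ge2k+1$.*

*Proof.* Apply Lemma 4 with $J=\{1,\dots,k\}$. For

$$t=(\alpha^1,\beta^1,\dots,\alpha^k,\beta^k,\alpha^*)\in\Omega^{2k+1}$$

consider the following equations in $y\in Y$:

$$\alpha_i^j\,y_{j,l}=0\qquad(j\in J\cup\{*\},\ 0\le l\le i), \tag{7}$$

$$(1-\alpha_i^j)\big(y_{j,i+1}-2^{-\beta_i^j}y_{j,i}\big)=0\qquad(j\in J,\ i\ge0). \tag{8}$$

Each equation depends on at most two bits of $t$, so Remark 1 yields a continuous map $t\mapsto K_t$. We claim that

$$K_t\text{ is not pointed}\iff\alpha^*\in\mathrm{Fin},\text{ or some }j\in J\text{ has }\alpha^j\in\mathrm{Fin}\text{ and }\beta^j\notin\mathrm{Fin}. \tag{9}$$

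If $\alpha^j\notin\mathrm{Fin}$, then (7) makes the $j$-th column vanish. If $\alpha^*\in\mathrm{Fin}$, then $x_{*,i}$ is a solution for large $i$.

Now let $j\in J$ and $\alpha^j\in\mathrm{Fin}$. Let $i_0$ be least such that $\alpha_i^j=0$ for all $i\ge i_0$. The equations for the $j$-th column say precisely that it is a multiple of the sequence $w$ given by

$$w_i=0\ \ (i<i_0),\qquad w_{i_0}=1,\qquad w_{i+1}=2^{-\beta_i^j}w_i\ \ (i\ge i_0).$$

If $\beta^j\in\mathrm{Fin}$, then $w$ has a nonzero limit, and the column vanishes by (c). If $\beta^j\notin\mathrm{Fin}$, then $w_i$ decreases to zero for $i\ge i_0$. By (b) and summation by parts, $\sum_iw_ix_{j,i}$ converges, and its sum is a nonzero solution. Since a nonzero element of $Y$ has a nonzero column, (9) follows.

For $t\in Z_r$, (9) says that $K_t$ is pointed exactly when $r$ is even. Lemma 1 finishes the proof. □

### 3.4 Beyond Quasi-Reflexivity

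With infinitely many columns available, one can link them along a tree. Trees are implicit in Ostrovskii's construction mentioned above, and explicit in the work of Humphreys and Simpson [3] on $c_0$.

**Proposition 3.** *If $k(X)=\infty$, then $\mathrm{Ptd}(X)$ is not Borel.*

*Proof.* Apply Lemma 4 with $J$ the set of finite sequences in $\mathbb N$. Write $s^\frown i$ for $s$ followed by $i$. A tree is a subset of $J$ closed under initial segments. Trees form a compact subset of $\{0,1\}^J$, in which the trees with an infinite branch form a complete analytic, hence non-Borel, set [9, Theorem 27.1].

To a tree $T$ associate the equations

$$y_{*,i}=0\ \ (i\in\mathbb N),\qquad y_{s,0}=0\ \ (s\in J\setminus T),\qquad y_{s,i}-y_{s,i+1}=2y_{s^\frown i,0}\ \ (s\in J,\ i\in\mathbb N).$$

The middle group can be written $(1-1_T(s))y_{s,0}=0$, so Remark 1 gives a continuous map $T\mapsto K_T$. It suffices to show that a nonzero solution exists in $Y$ exactly when $T$ has an infinite branch.

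A nonzero solution has a nonzero column $s\in J$. By (c) this column is not constant, so $y_{s^\frown i,0}\ne0$ for some $i$. Then $s^\frown i\in T$, and its column is again nonzero. Iteration produces an infinite branch.

Conversely, let $(n_0,n_1,\dots)$ be an infinite branch and $s_m=(n_0,\dots,n_{m-1})$. By (b), the series

$$y=\sum_{m\ge0}2^{-m}\sum_{i\le n_m}x_{s_m,i}$$

converges to a nonzero element of $Y$. It satisfies the first two groups of equations. In the third, both sides equal $2^{-m}$ when $(s,i)=(s_m,n_m)$, and both vanish otherwise. □

### 3.5 Beyond Separability

Fix a non-Borel set $A\subset[0,1]$ of cardinality $\aleph_1$. Any subset of that size of a Bernstein set will do, because an uncountable Borel set contains a Cantor set.

**Proposition 4.** *If $X$ is not separable, then $\mathrm{Ptd}(X)$ is not Borel.*

*Proof.* By Proposition 3 we may assume $k(X)<\infty$. Then no countable $H\subset X^*$ separates the points of $X$. Otherwise $H^\perp\subset X^{**}$ would meet $X$ only at zero and would be finite dimensional. The closed span of $H$ would have finite codimension, so $X^*$ and $X$ would be separable.

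We can therefore run Mazur's construction of a basic sequence for $\omega_1$ steps. Choose increasing nonempty countable sets $H_\gamma\subset S_{X^*}$ and unit vectors $e_\gamma$, $\gamma<\omega_1$, such that $H_\gamma$ annihilates $e_\gamma$ and

$$\|u\|=\sup_{h\in H_\gamma}|h(u)|\quad\text{for }u\in\operatorname{span}\{e_\eta:\eta<\gamma\}.$$

The closed span $Y$ of the $e_\gamma$ is annihilated by $H_0$, so $Y\ne X$. For $\gamma\le\omega_1$, deleting the terms of index at least $\gamma$ defines a projection $P_\gamma$ on $Y$ of norm at most one. The coordinate functionals, given by $(P_{\gamma+1}-P_\gamma)y=f_\gamma(y)e_\gamma$, extend to $X$ with norm at most $2$.

For a limit ordinal $\lambda\le\omega_1$, density of the finite sums gives $P_\lambda y=\lim_{\gamma\uparrow\lambda}P_\gamma y$. If all coordinates of $y\in Y$ vanish, transfinite induction now yields $y=P_{\omega_1}y=0$.

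Write $A=\{t_\gamma:\gamma<\omega_1\}$ and apply Lemma 3 to

$$p_t(x)=\tfrac12\sup_{\gamma<\omega_1}|t-t_\gamma|\,|f_\gamma(x)|,\qquad t\in[0,1].$$

These seminorms satisfy $p_t\le\|\cdot\|$ and $|p_s-p_t|\le|s-t|\,\|\cdot\|$. The resulting cone $K_t$ is pointed exactly when $t\notin A$. □

Propositions 1 to 4 together give the main result.

**Theorem 1.** *Let $X$ be an infinite dimensional real Banach space. If $X$ is separable and quasi-reflexive, then*

$$N(\mathrm{Ptd}(X))=2\dim(X^{**}/X)+1.$$

*Otherwise $\mathrm{Ptd}(X)$ is not a Borel subset of $(\Xi(X),\varrho)$.*

All the cones used for the lower bounds are solid. The theorem therefore remains true with $\Xi(X)$ replaced by its subspace of solid cones.

**Corollary 1.** *No coefficient is positive exactly on $\mathrm{Ptd}(X)$. A coefficient vanishing exactly on $\mathrm{Ptd}(X)$ exists if and only if $X$ is separable and reflexive.*

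*Proof.* By (9) with $k=0$, the set $\Omega\setminus\mathrm{Fin}$ is a continuous preimage of $\mathrm{Ptd}(X)$. It is not $F_\sigma$, by Baire's theorem. For the second assertion, necessity follows from Theorem 1. Conversely, if $X$ is separable and reflexive, the nonpointed cones form the $F_\sigma$ set $\{a\ge1\}$ of (2). □

## 4 Consequences of the Exact Count

### 4.1 The Space of Pointed Cones

**Lemma 5.** *The metric space $(\Xi(X),\varrho)$ is complete.*

*Proof.* If $(K_n)$ is Cauchy, the sets $K_n\cap B_X$ converge in the Pompeiu-Hausdorff metric to a closed convex set $C\subset B_X$ containing zero. Normalizing an approximating sequence shows that $x/\|x\|\in C$ for every nonzero $x\in C$. Hence $C=K\cap B_X$ for the closed convex cone $K=\mathbb R_+C$. Each $K_n$ contains a unit vector and lies in a half-space, so $K_n\cap B_X$ is at distance $1$ from both $\{0\}$ and $B_X$. Thus $K\in\Xi(X)$. □

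The values $2k+1$ are two apart. This leaves room to dispense with the ambient space $\Xi(X)$.

**Theorem 2.** *Let $X,X'$ be infinite dimensional real Banach spaces.*

(a) *$\mathrm{Ptd}(X)$ is completely metrizable if and only if $X$ is separable and reflexive.*

(b) *Suppose that $X$ is separable and quasi-reflexive, and that $\mathrm{Ptd}(X')$ is homeomorphic to $\mathrm{Ptd}(X)$. Then $X'$ is separable and $k(X')=k(X)$.*

*Proof.* A subset of a complete metric space is completely metrizable exactly when it is $G_\delta$ [9, Theorem 3.11]. So (a) follows from Lemma 5 and Corollary 1.

For (b) we use Lavrentiev's theorem [9, Theorem 3.9]: a homeomorphism between subsets of complete metric spaces extends to a homeomorphism between $G_\delta$ sets containing them. Let $\theta:G'\to G$ be such an extension, where $\mathrm{Ptd}(X')\subset G'\subset\Xi(X')$ and $\mathrm{Ptd}(X)\subset G\subset\Xi(X)$.

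Take $2k(X)+1$ sets of type $F_\sigma$ that decide $\mathrm{Ptd}(X)$. Their preimages under $\theta$ are the traces on $G'$ of $F_\sigma$ subsets of $\Xi(X')$. These subsets, together with $\Xi(X')\setminus G'$, decide $\mathrm{Ptd}(X')$. Hence

$$N(\mathrm{Ptd}(X'))\le2k(X)+2.$$

By Theorem 1, $X'$ is separable and $2k(X')+1\le2k(X)+2$. Thus $k(X')\le k(X)$, and the reverse inequality follows by symmetry. □

**Example 2.** The spaces $\ell_2,\mathcal J,\mathcal J^2,\mathcal J^3,\dots$ and $c_0$ are all homeomorphic, by Kadec's theorem [7]. No two of them have homeomorphic spaces of pointed cones.

I do not know whether separable spaces of the same finite order always have homeomorphic spaces of pointed cones.

### 4.2 Pointedness versus Injectivity

**Theorem 3.** *Let $X,Z$ be infinite dimensional real Banach spaces, with $X$ separable. Let $\mathrm{Inj}$ be the set of injective elements in the space of bounded operators $X\to Z$, equipped with the operator norm. If $k(X)<\infty$, then $N(\mathrm{Inj})=2k(X)+1$. Otherwise $\mathrm{Inj}$ is not Borel. The same holds within the compact operators.*

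*Proof.* For the upper bound replace $L(K)$ by $\ker T^{**}$, which meets $X$ in $\ker T$. For $\xi\in\ker S^{**}$ and $f\in Z^*$ one has

$$|\xi(T^*f)|\le\|T-S\|\,\|\xi\|\,\|f\|.$$

With this in place of (1), the proofs of Lemma 2 and Proposition 1 apply unchanged.

For the lower bounds take the systems of equations from Propositions 2 and 3. Since $X$ is separable, $Y$ is the common kernel of countably many functionals. Add these to the system and enumerate the result as $(g_n^t)_{n\ge1}$. If $(z_n)$ is a normalized basic sequence in $Z$, then

$$T_tx=\sum_{n\ge1}2^{-n}\frac{g_n^t(x)}{1+\|g_n^t\|}\,z_n$$

is compact, depends continuously on $t$, and has kernel $K_t\cap-K_t$. □

## 5 Almost Reproducibility

### 5.1 The Separable Case

Although almost reproducibility is dual to pointedness, the bidual plays no role in it.

**Proposition 5.** *For every separable closed subspace $Y\subset X$, the set*

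$$G_Y=\{K\in\Xi(X):Y\subset\operatorname{cl}(K-K)\}$$

*is $G_\delta$. In particular, $N(\mathrm{Arp}(X))=1$ when $X$ is separable.*

*Proof.* For fixed $y$, the function

$$K\mapsto\operatorname{dist}[y,K-K]=\inf_{n\ge1}\operatorname{dist}[y,n(K\cap B_X-K\cap B_X)]$$

is an infimum of continuous functions, so its zero set is $G_\delta$. Intersect these zero sets over a countable dense subset of $Y$. At least one coefficient is needed, since a half-space is almost reproducing and a ray is not. □

### 5.2 Spaces of Density $\aleph_1$

**Proposition 6.** *Suppose that some quotient of $X$ has a biorthogonal system of cardinality $\aleph_1$ whose vectors span a dense subspace. Then $\mathrm{Arp}(X)$ is not Borel.*

*Proof.* Let $F$ be the kernel of the quotient map. Lifting the system gives unit vectors $x_\gamma\in X$ and biorthogonal functionals $f_\gamma\in F^\perp$, $\gamma<\omega_1$, with $F+\operatorname{span}\{x_\gamma\}$ dense in $X$. Enumerate the non-Borel set $A$ as $\{t_\gamma:0<\gamma<\omega_1\}$. For $t\in[0,1]$, let $V_t$ be the closed absolutely convex hull of

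$$B_F\cup\{(t-t_\gamma)x_\gamma:0<\gamma<\omega_1\}.$$

The bounded closed convex set $x_0+V_t$ lies in $\{f_0=1\}$, so it generates a cone $K_t\in\Xi(X)$.

We have $\operatorname{haus}(V_s,V_t)\le|s-t|$. If $x=\lambda(x_0+v)\in B_X$ with $\lambda\ge0$ and $v\in V_t$, then $\lambda\le\|f_0\|$, so $\operatorname{dist}[x,K_s]\le\|f_0\|\,|s-t|$. By [5, Lemma 5], which bounds $\varrho$ by twice the gap distance, $\varrho(K_s,K_t)\le2\|f_0\|\,|s-t|$.

If $t=t_\gamma$, then $f_\gamma$ annihilates $K_t$. If $t\notin A$, the span of $K_t$ contains $F$ and every $x_\gamma$. Thus $K_t$ is almost reproducing exactly when $t\notin A$. □

Todorcevic [17] proved that, under Martin's Maximum, every Banach space of density $\aleph_1$ has a quotient with a Schauder basis of length $\omega_1$. This gives:

**Corollary 2.** *Under Martin's Maximum, $\mathrm{Arp}(X)$ is non-Borel for every Banach space $X$ of density $\aleph_1$.*

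In contrast with Proposition 4, an extra axiom is needed here. We identify each ordinal with the set of its predecessors. Jensen's principle $\diamondsuit$, which is consistent with ZFC, provides sets $S_\delta\subset\delta$ for $\delta<\omega_1$ such that $\{\delta:S\cap\delta=S_\delta\}$ is stationary for every $S\subset\omega_1$. The construction below adapts that of Ostaszewski [12], with sequences of signed measures in place of sets of points.

**Theorem 4.** *Under $\diamondsuit$ there is a locally compact space $\Lambda$ such that $X=C_0(\Lambda)$ has density $\aleph_1$ and $\mathrm{Arp}(X)$ is $G_\delta$ in $\Xi(X)$.*

*Proof.* *Step 1: guessing measures.* Let $E$ be the set of nonzero finitely supported functions $\omega_1\to\mathbb Q$, and let $E_\delta$ consist of those supported in $\delta$. Call a subset of $\ell_1(\omega_1)$ *long* if, for each $\gamma<\omega_1$, it has an element vanishing on $\gamma$. Call a subset of $E_\delta$ *long in $\delta$* if this holds for each $\gamma<\delta$.

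Fix a bijection $\pi:\omega_1\to\mathbb N\times E$ and put

$$D_n^\delta=\{\sigma\in E_\delta:(n,\sigma)\in\pi[S_\delta]\}.$$

Call a nonzero limit ordinal $\delta<\omega_1$ *active* if every $D_n^\delta$ is long in $\delta$. For active $\delta$, choose $\sigma_n^\delta\in D_n^\delta$ with successive supports whose union is cofinal in $\delta$. Then:

$$\text{for any long sets }D_n\subset E,\text{ some active }\delta\text{ has }\sigma_n^\delta\in D_n\text{ for all }n\in\mathbb N. \tag{10}$$

Indeed, on a closed unbounded set of limit ordinals $\delta$ we have $\pi[\delta]=\mathbb N\times E_\delta$, and every $D_n\cap E_\delta$ is long in $\delta$. Applying $\diamondsuit$ to $S=\pi^{-1}\{(n,\sigma):\sigma\in D_n\}$ gives such a $\delta$ with $D_n^\delta=D_n\cap E_\delta$ for all $n$.

*Step 2: the space.* Recursively, we give each $\delta\le\omega_1$ a Hausdorff topology with a base of compact open sets, in which all smaller ordinals are open subspaces. At limit stages take the union. To pass from $\delta$ to $\delta+1$ when $\delta$ is not active, add an isolated point.

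Suppose that $\delta$ is active, and let $R$ be the union of the supports of the $\sigma_n^\delta$. A compact subset of $\delta$ lies in some $\gamma<\delta$, so it meets $R$ in a finite set. Being countable, $\delta$ has a partition into compact open sets. Refine it so that each piece contains at most one point of $R$.

Let $R_n$ be the set where $\sigma_n^\delta>0$ or the set where $\sigma_n^\delta<0$, chosen to carry at least half of the $\ell_1$-norm. Let $W$ be the union of the pieces that meet $\bigcup_nR_n$. Topologize $\delta+1$ as the sum of $\delta\setminus W$ and the one-point compactification $U_\delta=W\cup\{\delta\}$. Since $W$ is clopen in $\delta$, the inductive requirements persist. Also $U_\delta\cap R=\bigcup_nR_n$, so

$$|\sigma_n^\delta(1_{U_\delta})|\ge\tfrac12\|\sigma_n^\delta\|_1\quad\text{for all }n. \tag{11}$$

Let $\Lambda$ be $\omega_1$ with the resulting topology. Each $U_\delta$ is compact and open, so $1_{U_\delta}\in X$. Compact subsets of $\Lambda$ are countable, so $X^*=\ell_1(\omega_1)$. The space $X$ is the increasing union of the proper separable subspaces $X_\gamma=C_0(\gamma)$, $\gamma<\omega_1$, and hence has density $\aleph_1$. The annihilator $X_\gamma^\perp$ consists of the elements of $\ell_1(\omega_1)$ vanishing on $\gamma$.

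*Step 3: modulability modulo a separable subspace.* We relativize the dual formula for the modulability index [5, Proposition 4]:

$$\Psi(K,f)=\sup_{x\in K\cap B_X}|f(x)|,\qquad\mu_\gamma(K)=\inf\{\Psi(K,f):f\in X_\gamma^\perp,\ \|f\|=1\}.$$

Each $\mu_\gamma$ is nonexpansive. We claim that every almost reproducing $K$ has $\mu_\gamma(K)>0$ for some $\gamma<\omega_1$.

Otherwise all the sets $\Gamma_n=\{f\in S_{X^*}:\Psi(K,f)<2^{-n}\}$ are long. So are the sets $D_n=\{\sigma\in E:\operatorname{dist}[\sigma,\Gamma_n]<1/8\}$. By (10), there are an active $\delta$ and $f_n\in\Gamma_n$ with $\|f_n-\sigma_n^\delta\|<1/8$. By (11),

$$|f_n(1_{U_\delta})|\ge\tfrac12\cdot\tfrac78-\tfrac18>\tfrac14\quad\text{for all }n.$$

But the bounded sequence $(f_n)$ tends to zero on the dense subspace $K-K$, hence on $X$. This contradiction proves the claim.

*Step 4: conclusion.* The open sets $O_\gamma=\{\mu_\gamma>0\}$ cover $\mathrm{Arp}(X)$. Moreover,

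$$\mathrm{Arp}(X)\cap O_\gamma=G_{X_\gamma}\cap O_\gamma.$$

Indeed, if $K$ belongs to the right-hand side, a functional annihilating $K$ lies in $X_\gamma^\perp$, and it is zero because $\mu_\gamma(K)>0$.

The metric space $O=\bigcup_\gamma O_\gamma$ is paracompact, so it has a locally finite open cover $(O'_\gamma)$ with $O'_\gamma\subset O_\gamma$. By Proposition 5, each $O'_\gamma\setminus\mathrm{Arp}(X)$ is a union of closed sets $F_{\gamma,n}$, $n\in\mathbb N$. By local finiteness, $\bigcup_\gamma F_{\gamma,n}$ is closed in $O$ for every $n$. Hence $\mathrm{Arp}(X)$ is $G_\delta$ in the open set $O$, and so in $\Xi(X)$. □

Thus, provided Martin's Maximum is consistent, ZFC does not decide whether almost reproducibility is Borel in some Banach space of density $\aleph_1$.

**Remark 2.** If $X$ has no infinite dimensional separable quotient, then no proper dense subspace of $X$ is a Banach space under a stronger norm [15]. Applied to $K-K$, this makes every almost reproducing cone reproducing, hence modulable [5, Theorem 1]. The nonexpansive function $\inf_{\|f\|=1}\Psi(K,f)$ then decides $\mathrm{Arp}(X)$. The preprint [11] announces the consistency of such spaces in density $\aleph_1$, which gives another route to the consistency of a Borel example. Theorem 4 does not use that result, and its space does have infinite dimensional separable quotients, namely the spaces $C(U_\delta)$.
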